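# The cost of greed in forward variable selection for quantile regression without eigenvalue conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Honda and Lin (2023) proved sure screening for forward quantile regression under a margin condition: while relevant covariates are missing, one of them has a population score above $\kappa$. For a total signal of constant size they need $n\gtrsim\kappa^{-8}\log p$ and bounded sparse eigenvalues. We study the same margin without eigenvalue conditions. We assume sub-Gaussian covariates, bounded Lipschitz conditional densities with a curvature bound, and $p\ge n^3$, and we allow $O(\kappa^{-2})$ steps. Their procedures then succeed when $n\gg\kappa^{-4}\log p$, and this cannot be improved. If $\kappa^{-4}+\kappa^{-2}\log p\ll n\ll\kappa^{-4}\log p$, they miss relevant covariates in a Gaussian model, whatever the stopping rule. A randomized forward procedure succeeds when $n\gg\kappa^{-3}\log p$. That order is sharp for the procedure: if $\kappa^{-2}\log p\ll n\ll\kappa^{-3}\log p$, every deterministic choice of its temperature fails in some Gaussian model.

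**Keywords** Forward procedure · Check function · Screening consistency · Lower bound · Adaptive data analysis

## 1 Introduction

Let $(Y_i,\boldsymbol X_i)$, $i=1,\dots,n$, be independent copies of a pair that follows the $\tau$th quantile regression model
$$Y=\boldsymbol X^T\boldsymbol\beta^*+\epsilon,\qquad \mathrm E\{\psi(\epsilon)\mid\boldsymbol X\}=0,\qquad \boldsymbol X\in\mathbb R^p,\quad X_1\equiv1 .$$
Here $\tau\in(0,1)$ is fixed, $\psi(t)=\tau-I(t\le0)$, and $\rho(t)=t\psi(t)$ is the check function. A forward procedure adds one covariate at a time. It aims to cover $\mathcal M=\{j:\beta_j^*\ne0\}$ in few steps.

Honda and Lin (2023) analysed three such procedures, called FR, SC and gSC. They assume that every small submodel not containing $\mathcal M$ leaves a relevant covariate with score above $\kappa$. Each step can then reduce the population loss by a multiple of $\kappa^2$. So $K\asymp\kappa^{-2}$ steps suffice when the total signal is bounded. With this $K$, their condition (18) reads $n\gtrsim\kappa^{-8}\log p$. They stress that the selected sets are random, and their Remark 2 explains the model-size factor in their stopping rule as the price of uniformity over these sets.

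The count of steps uses no eigenvalue condition. Their proofs do use one, although the equicorrelated design of their Example 2 violates it as $K\to\infty$. We ask how many observations the margin requires when the covariance matrix is arbitrary. Under the moment and density assumptions of Sect. 2.3, the answer has two parts.

First, FR, SC and gSC succeed when $n\gg K\kappa^{-2}\log p$, and the factor $K$ is necessary. For $p\ge n^3$ and $\kappa^{-4}+\kappa^{-2}\log p\ll n\ll\kappa^{-4}\log p$, we construct a Gaussian model in which the noise favoured by earlier selections cancels the score of a relevant covariate. All three procedures then use up their $K$ steps and miss a signal as large as the error.

Second, randomization reduces the factor $K$ to $K^{1/2}$. We draw each new covariate with probability proportional to the exponential of its absolute score divided by a temperature. For $p\ge n^3$ and $n\gg\kappa^{-2}\log p$, we also prove that no deterministic temperature does better. Both lower bounds concern specific procedures; they are not minimax bounds.

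The earlier screening results that we know of use eigenvalue or related design conditions. See Wang (2009), Ing and Lai (2011) and Kozbur (2020) for mean regression, Zheng et al. (2020) for generalized linear models, and Kong et al. (2019) for quantile regression. Chen et al. (2025) give a correlated design in which feature subsampling avoids a poor greedy choice. Zrnic and Jordan (2023) randomize selection in order to justify subsequent inference.

Our selection rule is the exponential mechanism of McSherry and Talwar (2007). The passage from $K$ to $K^{1/2}$ is known in adaptive data analysis for queries of low sensitivity (Dwork et al., 2015; Bassily et al., 2016). A quantile score computed after refitting has no such worst-case sensitivity bound. We show that, with suitable random weights, it is a Lipschitz function of a Gaussian vector that also decides which points of a double sample are observed. We then use the information bound of Russo and Zou (2016), in the double-sample form of Steinke and Zakynthinou (2020). The information is controlled by a logarithmic Sobolev inequality, as in Aras et al. (2019).

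The accumulation of selected noise goes back to Freedman (1983). Hardt and Ullman (2014) and Steinke and Ullman (2015) proved lower bounds in which an adversary chooses the queries. In our examples the model is fixed in advance, and the forward procedure generates the harmful queries itself.

Section 2 contains the procedures, assumptions and results. Section 3 constructs the example, and Sect. 4 gives the proofs.

## 2 Forward selection procedures

### 2.1 Notation

Throughout, $p\ge n\to\infty$, $\kappa\to0$, and $K=\lceil A\kappa^{-2}\rceil$ for a constant $A$. We write $a\ll b$ for $a=o(b)$. The covariates are standardized: $\mathrm EX_j=0$ and $\mathrm EX_j^2=1$ for $j\ge2$. An index set $S$ always contains $1$ and has at most $K+1$ elements.

Let $P_n$ be the empirical measure. For a random variable $v$, put $\|v\|^2=\mathrm Ev^2$ and $\|v\|_n^2=P_nv^2$. Its vector of sample values is $\boldsymbol v$, with Euclidean length $|\boldsymbol v|$. Let $\mathcal L_S$ be the span of $\{X_j:j\in S\}$, and let $v^\perp$ be the residual of $v$ after $L_2$ projection on $\mathcal L_S$.

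Let $u_S^*$ minimize $\mathrm E\{\rho(Y-u)-\rho(Y)\}$ over $\mathcal L_S$, and define
$$r_S=Y-u_S^*,\qquad c_S(v)=\mathrm E\{v\psi(r_S)\},\qquad h_k=(k\log p/n)^{1/2}.$$
The score $c_S$ vanishes on $\mathcal L_S$. If $\mathcal M\subset S$, it vanishes on all covariates. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

### 2.2 Greedy and randomized procedures

Every procedure starts from $S_0=\{1\}$ and sets $S_k=S_{k-1}\cup\{j_k\}$. We define the path for all $k\le K$; a stopping rule only truncates it.

Let $\hat u_S$ be a minimizer of $P_n\rho(Y-u)$ over $\mathcal L_S$, chosen as a function of the data on $(Y,\boldsymbol X_S)$. For $j\notin S$, define the gains
$$\begin{aligned}
\mathrm{sc}_S(j)&=P_n\rho(Y-\hat u_S)-\min_{h\in\mathbb R}P_n\rho(Y-\hat u_S-hX_j),\\
\mathrm{fr}_S(j)&=P_n\rho(Y-\hat u_S)-P_n\rho(Y-\hat u_{S\cup\{j\}}).
\end{aligned}$$
Note that $\mathrm{fr}_S(j)\ge\mathrm{sc}_S(j)$.

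- **Greedy procedure gSC($m_0$)** (Honda and Lin, 2023). Among the $m_0$ indices with the largest $\mathrm{sc}_S(j)$, choose the one with the largest $\mathrm{fr}_S(j)$. Ties are broken by index. Stop at $S$ if this gain is at most $\xi_n|S|\log p/n$. The cases $m_0=1$ and $m_0=p$ are SC and FR.

The randomized procedure uses convolution smoothing (Fernandes et al., 2021; He et al., 2023) and random weights (cf. Jin et al., 2001). Draw independent $N(0,1)$ variables $g_1,\dots,g_n$ once. Put $\omega_i=\min(|g_i|,1)$, and let $\bar\omega$ be their average. Let $P_n^\omega$ give mass $\omega_i/(n\bar\omega)$ to observation $i$.

With $w=h_{|S|}$, let $\rho^w$ be the convolution of $\rho$ with the $N(0,w^2)$ density $\varphi_w$. Its derivative is $\psi^w(t)=\tau-\Phi(-t/w)$. Let $\hat r_S$ be the residual from minimizing $P_n^\omega\rho^w(Y-u)$ over $\mathcal L_S$, and set
$$\hat c_S(v)=P_n^\omega\{v\,\psi^w(\hat r_S)\}.$$
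This sample score also vanishes on $\mathcal L_S$.

- **Randomized procedure RF($T$).** Choose $j\notin S$ with probability proportional to $\exp\{|\hat c_S(X_j)|/T\}$. For $T=0$, choose the maximizer. Stop at $S$ if $\max_j|\hat c_S(X_j)|\le\kappa/2$.

One step of RF needs one convex fit and one pass over the covariates.

### 2.3 Assumptions

Let $f(y\mid\boldsymbol X)$ be the conditional density of $Y$, and put $f_S=f(u_S^*\mid\boldsymbol X)$. The constant $D$ is fixed.

**Assumption LB** If $\mathcal M\not\subset S$, then $|c_S(X_j)|>\kappa$ for some $j\in\mathcal M\setminus S$. Also, $\mathrm E\{\rho(r_{S_0})-\rho(\epsilon)\}\le D$.

**Assumption SG** Every nonzero linear combination $u$ of the covariates satisfies $\mathrm E\exp\{u^2/(D\|u\|)^2\}\le2$.

**Assumption F** The function $f(\cdot\mid\boldsymbol X)$ is bounded by $D$ and is $D$-Lipschitz. Also, $\mathrm E(f_Su^2)\ge\|u\|^2/D$ for all $S$, $j$ and $u\in\mathcal L_{S\cup\{j\}}$.

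The first part of Assumption LB is the margin condition of Honda and Lin, and the second part bounds their $\Delta$. The curvature bound in Assumption F is an averaged form of their lower bounds on conditional densities. Assumption SG holds for Gaussian covariates with any covariance matrix.

Neither their set of assumptions nor ours contains the other. We drop bounded covariates and eigenvalue bounds, and we add Assumption SG and global smoothness of $f$.

### 2.4 Theoretical results

We say that a procedure *stops correctly* if $\mathcal M\subset S_k$ for some $k<K$ and it stops at the first such $k$.

**Theorem 1** *Suppose that Assumptions LB, SG and F hold and that $A$ exceeds a constant depending on $D$. If $\xi_n\to\infty$ and $n\gg\xi_n\kappa^{-4}\log p$, then for any $m_0$, gSC($m_0$) stops correctly with probability tending to 1.*

The next theorem shows that no stopping rule or shortlist size improves this order. By a *Gaussian model* we mean one with jointly normal covariates and an independent normal error, which satisfies Assumptions LB, SG and F with $D$ depending only on $\tau$.

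**Theorem 2** *Fix any $A>0$. Suppose that $p\ge n^3$ and*
$$\kappa^{-4}+\kappa^{-2}\log p\ll n\ll\kappa^{-4}\log p. \tag{1}$$
*Then there is a sequence of Gaussian models in which, for every sequence $m_0$, the path of gSC($m_0$) satisfies $\mathrm P(\mathcal M\subset S_K)\to0$.*

For the randomized procedure, define
$$b_T=\min\Big\{\frac1{\sqrt n\,T},\sqrt{\log p}\Big\},\qquad
n_T=\max\Big[\frac{\log p}{\kappa^{3}},\ \min\Big\{\frac1{\kappa^{2}T},\frac{\log p}{\kappa^{4}}\Big\}\Big].$$

**Proposition 1** *Suppose that Assumptions SG and F hold and that $K\log p\ll n$. For every $T\ge0$ and $1\le k\le K$, the path of RF($T$) satisfies*
$$\mathrm E\max_{i\le k}\max_j|\hat c_{S_i}(X_j)-c_{S_i}(X_j)|\le C\Big(\sqrt{\frac{\log p}n}+b_T\sqrt{\frac kn}+\frac{k\log p}n\Big).$$

**Theorem 3** *Suppose that Assumptions LB, SG and F hold, $A>8D^2$, and $T\le\kappa/(10\log p)$. If $n\gg n_T$, then RF($T$) stops correctly with probability tending to 1. In particular, $n\gg\kappa^{-3}\log p$ suffices for $T=\kappa/(10\log p)$.*

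**Theorem 4** *Fix any $A>0$ and any deterministic sequence $T\ge0$. Suppose that $p\ge n^3$ and $\kappa^{-2}\log p\ll n\ll n_T$. Then there is a sequence of Gaussian models in which the path of RF($T$) satisfies $\mathrm P(\mathcal M\subset S_K)\to0$.*

**Remark 1** Let $\log p\asymp n^{\gamma_1}$ and $\kappa\asymp n^{-\gamma_2}$. Honda and Lin's condition (21) becomes $\gamma_1+8\gamma_2<1$. Theorem 1 needs $\gamma_1+4\gamma_2<1$, and Theorem 3 needs $\gamma_1+3\gamma_2<1$. At $(\gamma_1,\gamma_2)=(0.3,0.2)$, RF succeeds under all our assumptions, whereas FR, SC and gSC fail in the model of Theorem 2.

**Remark 2** RF only needs a lower bound on the margin. One may run it with $\kappa=\xi_n(\log p/n)^{1/3}$, for $\xi_n\to\infty$ slowly, provided the assumptions hold for the resulting $\kappa$ and $K$.

## 3 The example

### 3.1 Construction

Fix a small $\eta>0$ depending only on $A$ and $\tau$. Let $\varphi_\tau$ denote the standard normal density at $\Phi^{-1}(\tau)$, and put
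$$\ell=\lceil\eta^{-2}\rceil,\qquad\alpha=\frac1{100\ell^2},\qquad\nu=\frac{8\kappa}{\varphi_\tau},\qquad N=\lfloor p^{1/4}\rfloor .$$
For $1\le s\le\ell+1$, set
$$\alpha_s=\alpha\Big(1-\frac{s-1}\ell\Big)\Big(1-\frac{3(s-1)}{\ell-1}\Big).$$
Then $\alpha_1=\alpha$, $\alpha_{\ell+1}=0$, $\sum_s\alpha_s=0$, $|\alpha_s|\le\alpha$ and $|\alpha_{s+1}-\alpha_s|\le C\alpha/\ell$.

An integer $q$ will be chosen in (4), with $q\to\infty$ and $q\kappa^2\to0$. Given $q$, take $\mu$ with $\kappa\ll\mu\le\kappa\log(1/\kappa)$ and $q\mu^2\to0$.

Let $V_0,\dots,V_{10q}$, $G_1,\dots,G_\ell$, $H_1$, $H_2$, $\epsilon_0$, $U_{tl}$ and $U_l'$ be $N(0,1)$. Let $F_1,\dots,F_q$ be $N(0,39)$. All these variables are independent. Put $\bar F=(39q)^{-1/2}\sum_tF_t$ and
$$V_{-1}=W_0=0,\qquad V_{10q+1}=\mu H_1,\qquad W_s=G_s+\alpha_s\bar F\ \ (s\le\ell),\qquad W_{\ell+1}=\nu H_2 .$$

The covariates are the intercept and the standardized versions of
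$$\begin{aligned}
x_s&=V_s-0.8V_{s-1},&&0\le s\le10q+1,\\
d_{tl}&=\textstyle\sum_{s=10t-9}^{10t}V_s-10V_{10t-10}+F_t+U_{tl},&&t\le q,\ l\le N,\\
y_s&=W_s-W_{s-1},&&1\le s\le\ell+1,\\
z_l&=\eta\nu H_2+U_l'.
\end{aligned}$$
We call $d_{t1},\dots,d_{tN}$ the *decoys* of block $t$, and we call the $z_l$ *fillers*. For Theorem 2 there are $K$ fillers, and the remaining covariates are independent $N(0,1)$ variables. For Theorem 4 all remaining covariates are fillers.

The response is
$$Y=\mu\sum_{s=0}^{10q}V_s+H_1+\nu\sum_{s=1}^\ell W_s+H_2+\epsilon_0-\Phi^{-1}(\tau).$$
Every $x_s$ and $y_s$ has a positive coefficient, and these covariates form $\mathcal M$. Since $\sum_s\alpha_s=0$, the response is independent of all $F_t$ and $U_{tl}$.

The construction works as follows. The covariates $x_s$ force the blocks to be visited in order. In each block the procedure picks a decoy whose noise happens to agree with the residual. These agreements add up to a bias in the sample score of $\bar F$. The bias cancels the score of $y_1$ and keeps the scores of the other $y_s$ small. The fillers then take all remaining steps, although they explain little of $H_2$.

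Write $R_S=Y^\perp$, $[v]=\mathrm E(vR_S)$ and $\lambda_S=\varphi_\tau/\|R_S\|$. For large $n$ we have $1\le\|R_S\|\le2$. By normality,
$$r_S=R_S-\|R_S\|\Phi^{-1}(\tau),\qquad c_S(v)=\lambda_S[v]. \tag{2}$$

**Lemma 1** *For large $n$, the model satisfies Assumptions LB, SG and F with $D$ depending only on $\tau$.*

### 3.2 The order of selection

*Stage 1* is the following order of $11q+2$ steps.

1. First $x_0$ enters.
2. For $t=1,\dots,q$, one decoy $d_{tl_t}$ enters, followed by $x_{10t-9},\dots,x_{10t}$.
3. Finally $x_{10q+1}$ enters.

In *stage 2* only fillers enter. For an unselected covariate $v$, put
$$a(v)=\frac{[v]^2}{\mu^2\|v\|^2},\qquad a^\perp(v)=\frac{[v]^2}{\mu^2\|v^\perp\|^2}.$$

**Lemma 2** *For large $n$, the following statements hold for the unstandardized covariates.*

*(i) If $x_s$ is next in stage 1, then $a(x_s)\ge0.39$. All other unselected covariates have $a^\perp\le0.26$.*

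*(ii) If a decoy of block $t$ is next, then $[d_{tl}]=10\mu$, $\|d_{tl}\|^2=150$ and $\|d_{tl}^\perp\|^2=50$. Thus these decoys have $a=2/3$ and $a^\perp=2$. All other unselected covariates have $a\le0.61$ and $a^\perp\le1$.*

*(iii) In both stages, every unselected covariate has $[v]=O(\mu)$. It also has $\|v^\perp\|^2\ge1/2$, except for $x_{10q+1}$ when that covariate is next.*

### 3.3 Cancellation of the scores

Let $r_0=\epsilon_0+H_1+H_2-\sqrt3\,\Phi^{-1}(\tau)$. Before each decoy is chosen, $\|r_S-r_0\|=O(\sqrt q\,\mu)=o(1)$.

In stage 2, with $k$ fillers selected,
$$R_S=\epsilon_0+\nu\sum_sG_s+H_2^\perp,\qquad v_S:=\|H_2^\perp\|^2=(1+k\eta^2\nu^2)^{-1}.$$
Let $\Gamma_S$ be the correlation between $\psi(r_0)$ and $\psi(r_S)$. It is a function of the correlation between $r_0$ and $r_S$, and this function is smooth and positive on $(0,1)$. Let $\Gamma_*$ be its value at $\sqrt{2/3}$, and put $\lambda_*=\varphi_\tau/\sqrt2$. Throughout stage 2, for large $n$,
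$$v_S=1+O(\eta^2),\qquad\lambda_S=\lambda_*+O(\eta^2),\qquad\Gamma_S=\Gamma_*+O(\eta^2). \tag{3}$$
The constants in (3) depend only on $A$ and $\tau$. The role of $H_1$ is to keep the correlation away from 1, where the function is not smooth.

Each lower bound specifies a number $\delta_n$, the bias created by one decoy. We take $q$ to be the integer nearest to the solution of
$$\alpha\,\frac{\sqrt{39}}{40}\,\Gamma_*\delta_n\sqrt q=\lambda_*\nu. \tag{4}$$

Suppose that a linear functional $\tilde c$ satisfies, at a set $S$ of stage 2,
$$\tilde c(G_s)=\lambda_S\nu+o(\kappa),\quad\tilde c(H_2)=\lambda_Sv_S+o(1),\quad\tilde c(\bar F)=-\frac{\sqrt{39}}{40}\Gamma_S\delta_n\sqrt q+o(\kappa). \tag{5}$$
By (3) and (4), $\tilde c(W_s)=\lambda_*\nu\{1-\alpha_s/\alpha+O(\eta^2)\}$ for $1\le s\le\ell+1$. Taking differences gives
$$\max_s|\tilde c(y_s)|\le C\eta^2\nu, \tag{6}$$
where $C$ depends only on $A$ and $\tau$. For small $\eta$, this is much less than the population score of a filler, which is about $\lambda_*\eta\nu$.

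## 4 Proofs

### 4.1 Technical lemmas

We use the following standard facts; see Boucheron et al. (2013, Chaps. 2, 4 and 5) for the inequalities.

- *Bernstein's inequality.* If $\mathrm E|\xi|^m\le m!\,vM^{m-2}$ for all $m\ge2$, then $|(P_n-\mathrm E)\xi|\le C(\sqrt{vt/n}+Mt/n)$ with probability at least $1-2e^{-t}$. The same holds for $P_n^\omega$ with fixed weights when $\bar\omega\ge1/2$.
- *Gaussian inequalities.* Let $g$ be a standard Gaussian vector. If $F$ is $L$-Lipschitz, then $\mathrm Ee^{s\{F(g)-\mathrm EF(g)\}}\le e^{s^2L^2/2}$. If $F$ is also positive, then $\mathrm E\{F\log(F/\mathrm EF)\}\le\frac12\mathrm E(|\nabla F|^2/F)$.
- *Variational inequality.* If $\sigma$ and $g$ have mutual information $I$, then $\mathrm EF(\sigma,g)\le I+\log\mathrm Ee^{F(\sigma,g')}$, where $g'$ is an independent copy of $g$.
- *McShane's extension.* An $L$-Lipschitz real function on a subset of $\mathbb R^n$ has an $L$-Lipschitz extension to $\mathbb R^n$.

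We also use the elementary bound, valid for $e>0$ and $w\ge0$ with $\psi^0=\psi$,
$$\|\psi^w(r')-\psi(r)\|_n^2\le P_nI(|r|\le2e)+e^{-2}\|r'-r\|_n^2+\Phi(-e/w). \tag{7}$$

Lemmas 3–5 assume Assumptions SG and F. All lemmas are proved in Sect. 4.3.

**Lemma 3** *Let $\mathcal S$ be a nonrandom family of sets of size at most $k$. Put $e_0^2=(k+\log|\mathcal S|+\log p)/n$ and $e_1^2=e_0^2+k\log n/n$, and suppose that $e_1\le1$. With probability at least $1-p^{-2}$, for all $S\in\mathcal S$, all $j$ and all $u\in\mathcal L_{S\cup\{j\}}$,*
$$\|u\|_n\le C\|u\|,\qquad|(P_n-\mathrm E)u\psi(r_S)|\le Ce_0\|u\|.$$
*On the same event, if $\|u\|\le1$,*
$$P_n\{\rho(r_S-u)-\rho(r_S)\}=-P_nu\psi(r_S)+\tfrac12\mathrm E(f_Su^2)+O\{(\|u\|+e_1)^{5/2}\}. \tag{8}$$

**Lemma 4** *Fix weights in $[0,1]$ with $\bar\omega\ge1/2$, and suppose that $K\log p\ll n$. With probability at least $1-p^{-4}$, the following hold for all $S$ and $j$, with $w=h_{|S|}$.*

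*(a) $\|v\|_n\le C\|v\|$ for $v\in\mathcal L_{S\cup\{j\}}$.*

*(b) $c\|v\|^2\le P_n^\omega\{v^2\varphi_w(r_S-u)\}\le C\|v\|^2$ for $v\in\mathcal L_{S\cup\{j\}}$ and $u\in\mathcal L_S$ with $\|u\|\le c$.*

*(c) $\|\hat r_S-r_S\|\le C_0w$, for a constant $C_0$.*

**Lemma 5** *Under the conditions of Lemma 4, $|\mathrm E\hat c_S(X_j)-c_S(X_j)|\le Ch_{|S|}^2$ for all nonrandom $S$ and $j$.*

### 4.2 Proofs of Proposition 1 and Theorems 1–4

We prove the upper bounds first, because the proof of Theorem 4 uses Proposition 1. Since $f\le D$, adding $j$ to $S$ reduces the population loss by at least
$$\frac{a_j^2}{2D},\qquad\text{where }a_j=\frac{|c_S(X_j)|}{\|X_j^\perp\|}\ge|c_S(X_j)|. \tag{9}$$
Here $a_j$ is the norm of $c_S$ on $\mathcal L_{S\cup\{j\}}$, with $0/0=0$.

**Proof of Theorem 1** For each $k\le K+1$, apply Lemma 3 to all sets of size $k$. Then $e_1\le Ch_k=o(\kappa)$.

By (8), Assumption F and convexity, $\|\hat u_S-u_S^*\|\le Ch_{|S|}$. In the same way, whenever $a_j\le c$,
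$$\mathrm{fr}_S(j)\le C(a_j+h_{|S|})^2. \tag{10}$$
If $\mathcal M\subset S$, then $a_j=0$ for all $j$, and the procedure stops by (10).

If $\mathcal M\not\subset S$, take $j$ with $|c_S(X_j)|>\kappa$. Compare (8) at $\hat u_S-u_S^*$ and at $\hat u_S-u_S^*\pm\kappa X_j/D$. This gives $\mathrm{sc}_S(j)\ge\kappa^2/(2D)-o(\kappa^2)$.

The chosen index satisfies $\mathrm{fr}_S(j_k)\ge\max_j\mathrm{sc}_S(j)$. This exceeds the threshold, which is $o(\kappa^2)$, so the procedure continues. Moreover, (10) forces $a_{j_k}\ge c\kappa$. By (9) and Assumption LB, there can be at most $C\kappa^{-2}$ such steps. □

**Proof of Proposition 1** *Step 1: a double sample.* Take $2n$ independent observations $O_i^+,O_i^-$, $i\le n$, independent of $g=(g_1,\dots,g_n)$. Give $O_i^\pm$ the weight $\min\{(\pm g_i)_+,1\}$. The points with positive weight, together with their weights, have the law of the weighted sample used by RF.

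Write $P^g$ for the normalized weighted measure and $\hat c_{jS}(g)$ for the resulting score of $X_j$. Then $\hat c_{jS}(-g)$ is the same statistic, computed from the unobserved points with the same weights.

Let $\mathcal G$ be the set of $g$ such that $\bar\omega\ge1/2$ and the conclusions of Lemma 4 hold for both $g$ and $-g$. Since $\mathrm E\omega_1>0.6$, we have $\mathrm P(g\notin\mathcal G)\le2p^{-4}+e^{-cn}$. All scores are bounded by the largest absolute covariate value, whose $L_2$ norm is $O(\sqrt{\log p})$. Hence the event $g\notin\mathcal G$ contributes $O(h_1)$ to the expectations of maxima of scores.

*Step 2: the scores are Lipschitz on $\mathcal G$.* Fix the double sample and $g,g'\in\mathcal G$. The two vectors of normalized weights differ by at most $C|g-g'|/n$ in $\mathbb R^{2n}$. By Lemma 4(a) and the Cauchy–Schwarz inequality,
$$|(P^g-P^{g'})\,v\psi^w(r)|\le C\|v\|\,|g-g'|/\sqrt n \tag{11}$$
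for every $v\in\mathcal L_{S\cup\{j\}}$ and every residual $r$.

Let $\hat r$ and $\hat r'$ be the two fitted residuals, and put $v=\hat r'-\hat r\in\mathcal L_S$. Lemma 4(b), (c) and the first-order conditions give
$$c\|v\|^2\le P^gv\{\psi^w(\hat r')-\psi^w(\hat r)\}=(P^g-P^{g'})\,v\psi^w(\hat r').$$
So $\|v\|\le C|g-g'|/\sqrt n$. The upper bound in Lemma 4(b) gives $|P^gX_j\{\psi^w(\hat r')-\psi^w(\hat r)\}|\le C\|v\|$. Together with (11), this shows that $\hat c_{jS}$ is $Cn^{-1/2}$-Lipschitz on $\mathcal G$.

Let $\tilde c_{jS}$ be its McShane extension, or zero if $\mathcal G$ is empty.

*Step 3: the information in the path.* Keep the double sample fixed. Run RF with the scores $\tilde c_{jS}(g)$, coupled to agree with the original procedure when $g\in\mathcal G$. Let $\sigma=(j_1,\dots,j_k)$ have conditional probabilities $\pi(\sigma\mid g)$, and let $I$ be the mutual information of $\sigma$ and $g$.

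For $T>0$, apply the logarithmic Sobolev inequality to each $\pi(\sigma\mid\cdot)$ and sum over $\sigma$. This gives
$$I\le\tfrac12\mathrm E|\nabla_g\log\pi(\sigma\mid g)|^2 .$$
For almost every $g$, the gradient is a sum of $k$ terms. The $i$th term is $T^{-1}\nabla|\tilde c_{j_iS_{i-1}}|$ minus its conditional mean given $g,j_1,\dots,j_{i-1}$. These terms are martingale differences of length at most $C/(\sqrt nT)$. Thus $I\le Ck/(nT^2)$. Also $I\le k\log p$ for every $T\ge0$. Therefore $I\le Ckb_T^2$.

*Step 4: symmetrization.* Put $\Xi=\max_{i\le k}\max_j|\tilde c_{jS_i}(g)-\tilde c_{jS_i}(-g)|$. For a fixed $\sigma$, each difference is centred and $Cn^{-1/2}$-Lipschitz. Hence $\mathrm Ee^{s\Xi}\le2(k+1)p\,e^{Cs^2/n}$ for a fixed $\sigma$. The variational inequality, optimized over $s$, gives
$$\mathrm E\,\Xi\le C\{(kb_T^2+\log p)/n\}^{1/2}.$$
By Step 1, the same bound holds for the original path and scores.

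Finally, condition on the observed points, the weights and the original path. The unobserved points are still an independent sample. By Lemma 5, when $\bar\omega\ge1/2$, the conditional mean of $\hat c_{jS_i}(-g)$ is within $Ch_{k+1}^2$ of $c_{S_i}(X_j)$. Jensen's inequality completes the proof. □

**Proof of Theorem 3** Since $n\gg n_T$, the bound in Proposition 1 with $k=K$ is $o(\kappa)$. So, with probability tending to 1, all scores along the path are accurate to within $\kappa/10$. At each step, except with probability $p^{-2}$,
$$|\hat c_S(X_{j_k})|\ge\max_j|\hat c_S(X_j)|-3T\log p. \tag{12}$$

If $\mathcal M\not\subset S$, the largest absolute sample score exceeds $0.9\kappa$. The procedure therefore continues, and (12) gives $|c_S(X_{j_k})|\ge\kappa/2$. By (9), there are at most $8D^2\kappa^{-2}$ such steps. If $\mathcal M\subset S$, all absolute sample scores are at most $\kappa/10$, and the procedure stops. □

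**Proof of Theorem 2** Use the example with $K$ fillers and
$$\delta_n=\{2\tau(1-\tau)\log N/n\}^{1/2}.$$
Then $q\asymp n\kappa^2/\log p$. By (1), we have $q\to\infty$, $q\kappa^2\to0$ and $K+\log p\ll q\log N$. All estimates below hold uniformly, with probability tending to 1.

*Step 1: the gains.* There are at most $(11q+3)N^q2^K$ sets in the two stages. For this family, Lemma 3 applies with $e_0=O(\kappa)$ and $e_1^2=O\{\kappa^2\log(1/\kappa)\}$. The second bound follows from $n\kappa^4\to\infty$ and $\log n=\log(n\kappa^4)+4\log(1/\kappa)$.

By normality,
$$\mathrm E(f_Su^2)=\lambda_S\mathrm E(u^2\mid r_S=0)=\lambda_S\|u\|^2+O(\|u\|\,|[u]|).$$
Let $u=u_1+hX_j$, where $u_1\in\mathcal L_S$ and $\|u_1\|+|h|=O(\mu)$. Lemma 2(iii) gives $[u]=O(\mu^2)$. So the right side of (8) equals
$$-P_nu\psi(r_S)+\tfrac12\lambda_S\|u\|^2+o(\kappa^2).$$

Put $\tilde c_S(v)=P_nv^\perp\psi(r_S)$. By convexity, the sample minimizers are within $o(\kappa)$ of those of this quadratic function. Minimizing it gives
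$$\mathrm{sc}_S(j)=\frac{\tilde c_S(X_j)^2}{2\lambda_S}+o(\kappa^2),\qquad
\mathrm{fr}_S(j)=\frac{\tilde c_S(X_j)^2}{2\lambda_S\|X_j^\perp\|^2}+o(\kappa^2). \tag{13}$$
For the first formula, note that the remainder in (8) is $\kappa^{5/2}$ up to logarithms. The error in the offset $\hat u_S$ is thus $\kappa^{5/4}$ up to logarithms, and its product with $\mu$ is $o(\kappa^2)$. The second formula excludes the exceptional case in Lemma 2(iii), where we only need $\mathrm{fr}_S\ge\mathrm{sc}_S$.

*Step 2: the path follows stage 1.* We have $\tilde c_S(X_j)=\lambda_S[X_j]+O(\kappa)$ and $\kappa\ll\mu$. By Lemma 2 and (13), the covariates that are next in stage 1 beat all others in both gains. Hence gSC($m_0$) follows stage 1. In block $t$ it makes the choice that gSC($m_0$) would make among the decoys of that block alone.

*Step 3: the noise of the chosen decoys.* We show that
$$P_nU_{tl_t}\psi(r_0)\ge(1-o(1))\delta_n\qquad\text{for all }t\le q. \tag{14}$$
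Consider the auxiliary path that is forced to follow stage 1, with the restricted choice just described. By Step 2 it suffices to treat this path. Its set $S$ before block $t$ is independent of the noise vectors $\boldsymbol U_{tl}$. Condition on all variables except the $U_{t'l}$ with $t'\ge t$.

Let $\Psi(\boldsymbol u)$ be one of the two gains of a decoy in block $t$ whose noise vector is $\boldsymbol u$. Put $h=\mu/15$ for $\mathrm{sc}$ and $h=\mu/5$ for $\mathrm{fr}$. For a sequence $e_n\to0$, let $\mathcal U_t$ be the set of $\boldsymbol u$ such that:

- $|\boldsymbol u|\le2\sqrt n$;
- an optimal fit gives the unstandardized decoy a coefficient within $e_n\mu$ of $h$;
- the residual of this fit is within $e_n$ of $r_0$ in $\|\cdot\|_n$.

By Step 1 and Lemma 2(ii), we can choose a nonrandom $e_n\to0$ such that $\boldsymbol U_{tl}\in\mathcal U_t$ for all $t$ and $l$, with probability tending to 1.

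Take $\boldsymbol u,\boldsymbol u'\in\mathcal U_t$, and use at $\boldsymbol u$ the coefficients that are optimal for $\boldsymbol u'$. If $h'$ is the decoy coefficient among them, then
$$\Psi(\boldsymbol u)-\Psi(\boldsymbol u')\ge h'\,\boldsymbol a^T(\boldsymbol u-\boldsymbol u')/n .$$
Here $\boldsymbol a$ is the average of $\psi$ along the segment joining the two residual vectors. The whole segment is within $o(1)$ of $r_0$ in $\|\cdot\|_n$. So (7) gives $|\boldsymbol a-\psi(\boldsymbol r_0)|=o(\sqrt n)$.

Exchanging $\boldsymbol u$ and $\boldsymbol u'$, we find that $\Psi(\boldsymbol u)-h\,\psi(\boldsymbol r_0)^T\boldsymbol u/n$ is $o(\mu/\sqrt n)$-Lipschitz on $\mathcal U_t$. Apply Gaussian concentration to its McShane extension, with a union bound over $t$ and $l$. We obtain
$$\Psi(\boldsymbol U_{tl})=\Psi_t+h\{P_nU_{tl}\psi(r_0)+o(\delta_n)\},$$
where $\Psi_t$ does not depend on $l$.

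The normal tail shows that $\max_lP_nU_{tl}\psi(r_0)\ge(1-o(1))\delta_n$ for all $t$, since $\log q=O(\log N)$. So the maximizer of $\mathrm{sc}_S$ satisfies the inequality in (14). The chosen decoy has $\mathrm{fr}_S$ at least as large as this maximizer does, so it satisfies the inequality too.

*Step 4: stage 2.* Put $\bar U=q^{-1/2}\sum_tU_{tl_t}$. In stage 2, $\mathcal L_S$ contains every $F_t+U_{tl_t}$, and
$$\bar F^\perp=\frac1{40}\bar F-\frac{\sqrt{39}}{40}\bar U .$$
The residual $r_S$ depends on $S$ only through its fillers, and it is independent of all $U_{tl}$.

For fixed $(l_t)$ and fixed fillers, the projection of $\bar{\boldsymbol U}$ on the span of $\psi(\boldsymbol r_0)$ and $\psi(\boldsymbol r_S)$ has squared length dominated by $\chi_2^2$. Take a union bound over the $N^q2^K$ choices. All these squared lengths are then at most $2q\log N+4K=(2+o(1))q\log N$.

By (14), the component along $\psi(\boldsymbol r_0)$ is already at least $(1-o(1))\sqrt{2q\log N}$. The other component is therefore $o(\sqrt{q\log N})$. Since $P_n\psi(r_0)\psi(r_S)=\tau(1-\tau)\Gamma_S+o(1)$, it follows that
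$$P_n\bar U\psi(r_S)=\{\Gamma_S+o(1)\}\,\delta_n\sqrt q .$$

Next let $v$ be $\bar F$, $G_s$, $H_2^\perp$, or the residual of an unselected irrelevant covariate. For decoys this residual is $F_t/40+U_{tl}-39U_{tl_t}/40$. So there are $O(p^22^K)$ possible pairs $(v,r_S)$, and Bernstein's inequality gives
$$(P_n-\mathrm E)v\psi(r_S)=O\{\sqrt{(K+\log p)/n}\}=o(\kappa).$$

Thus $\tilde c_S$ satisfies (5), and hence (6). The unselected fillers have $\tilde c_S(z_l)=\lambda_Sv_S\eta\nu+o(\kappa)$, and all other irrelevant covariates have $\tilde c_S=o(\kappa)$.

For small $\eta$, (13) now shows that $\mathrm{sc}_S$ of a filler exceeds $\mathrm{fr}_S$ of every covariate that is not a filler. By induction, all remaining steps choose fillers. No $y_s$ is selected. □

**Proof of Theorem 4** Write $\hat c_S(v)=\boldsymbol a_S^T\boldsymbol v$. When $\bar\omega\ge1/2$, we have $|\boldsymbol a_S|\le2/\sqrt n$.

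We realize RF by maximizing $|\hat c_S(X_j)|+T\gamma_{kj}$, where the $\gamma_{kj}$ are independent standard Gumbel variables. The auxiliary paths below use the same $\gamma_{kj}$. By passing to subsequences, we may treat two cases separately.

*High temperature.* Suppose that $T\ge C_1\kappa/\log p$ for a large constant $C_1$. Take independent standard normal covariates and $Y=\nu X_2+\epsilon_0-\Phi^{-1}(\tau)$. By (2) and the first part of the proof of Lemma 1, this is a Gaussian model.

Run an auxiliary path from which $X_2$ is excluded. The variable $X_2$ equals $\nu(Y-\mathrm EY)/(1+\nu^2)$ plus normal noise that is independent of this path and its vectors $\boldsymbol a_S$. So, with probability tending to 1, $|\hat c_S(X_2)|\le C(\nu+h_1)\le C_2\kappa$ along the path.

Take $C_1=2C_2$. The chance that $X_2$ wins a given step is then at most $2p^{-1/2}$. This proves the claim, because $K\le n\le p^{1/3}$.

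*Low temperature.* Suppose that $T<C_1\kappa/\log p$. Then $n\ll n_T$ implies $n\kappa^2T\to0$ and $n\kappa^4/b_T^2\to0$.

*Step 1: the bias of one choice.* Let $\zeta_1,\dots,\zeta_N$ be independent $N(0,1)$ variables. Put $Z(\theta)=\sum_le^{\theta\zeta_l}$ and $\pi_l=e^{\theta\zeta_l}/Z(\theta)$. Gaussian integration by parts gives
$$B(\theta):=\mathrm E\sum_l\pi_l\zeta_l=\theta\Big(1-\mathrm E\sum_l\pi_l^2\Big).$$
We set $B(\infty)=\mathrm E\max_l\zeta_l$.

Since $\log Z$ is convex, both $B(\theta)$ and $\sum_l\pi_l^2=Z(2\theta)/Z(\theta)^2$ are nondecreasing. So $B(\theta)/\theta$ is nonincreasing, and $B(\theta')/B(\theta)\to1$ whenever $\theta'/\theta\to1$.

Splitting on the event $Z\ge\mathrm EZ/2$ and using Chebyshev's inequality gives $\mathrm E\sum_l\pi_l^2\le8e^{\theta^2}/N$. Hence $B(\theta)\asymp\min(\theta,\sqrt{\log N})$.

Put
$$s_0^2=\tau(1-\tau)\frac{\mathrm E\omega_1^2}{(\mathrm E\omega_1)^2},\qquad\theta=\frac{s_0}{\sqrt{150n}\,T},\qquad\delta_n=\frac{s_0B(\theta)}{\sqrt n}.$$
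Use the example with this $\delta_n$, with all remaining covariates being fillers. Then $q\asymp n\kappa^2/b_T^2$. So $q\to\infty$, $q\kappa^2\to0$, and
$$q\log p/n\asymp\max(n\kappa^2T^2\log p,\ \kappa^2)=o(\kappa).$$

*Step 2: stage 1.* By Proposition 1 with $k=11q+2$, all score errors in the first $k$ steps are $O_p(\kappa)=o_p(\mu)$. Also $T\log p=o(\mu)$. By Lemma 2 and (12), the path follows stage 1 with probability tending to 1. Moreover, the decoys of the next block always have positive sample scores.

Define an auxiliary path as follows. It is forced to follow stage 1. In block $t$ it chooses $l_t$ with probability proportional to $\exp\{\boldsymbol a_S^T\boldsymbol U_{tl}/(\sqrt{150}\,T)\}$. In stage 2 it runs RF among the fillers only. It agrees with the actual path through stage 1 with probability tending to 1, and we now work with it.

By Lemma 4, (7) and Bernstein's inequality, $\|\psi^w(\hat r_S)-\psi(r_S)\|_n=o_p(1)$ uniformly in $S$. The union bound over $S$ is allowed because $K\log p\ll n$. Let $\boldsymbol a_t$ be the vector $\boldsymbol a_S$ before block $t$, and put $\boldsymbol e_t=\boldsymbol a_t/|\boldsymbol a_t|$ and $\tilde\epsilon=\epsilon_0+\nu\sum_sG_s$. The same union bound gives, uniformly in $t$ and in the sets $S$ of stage 2,
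$$\begin{gathered}
\sqrt n|\boldsymbol a_t|=s_0+o_p(1),\qquad\sqrt n\,\boldsymbol e_t^T\boldsymbol a_S=s_0\Gamma_S+o_p(1),\\
\hat c_S(H_2)=\lambda_Sv_S+o_p(1),\qquad\hat c_S(\tilde\epsilon)=\lambda_S+o_p(1).
\end{gathered} \tag{15}$$

*Step 3: the scores in stage 2.* The auxiliary path depends on $(\epsilon_0,G_1,\dots,G_\ell)$ only through $\tilde\epsilon$. The normal variable $G_s-\nu\tilde\epsilon/(1+\ell\nu^2)$ is therefore independent of the path and of its vectors $\boldsymbol a_S$. Its score is $O_p(h_1)=o_p(\kappa)$, uniformly along the path. With (15), this proves the first two relations in (5) for $\hat c_S$.

For the third relation, put
$$J_t=F_t+U_{tl_t},\qquad F_t'=F_t-\tfrac{39}{40}J_t=(F_t-39U_{tl_t})/40 .$$
In stage 2, $\hat c_S(J_t)=0$. So $\hat c_S(\bar F)=(39q)^{-1/2}\sum_t\boldsymbol a_S^T\boldsymbol F_t'$.

The choice of $l_t$ uses only the components of the $\boldsymbol U_{tl}$ along $\boldsymbol e_t$. Later steps use the noise of block $t$ only through $\boldsymbol J_t$. In the directions orthogonal to $\boldsymbol e_t$, the vectors $\boldsymbol F_t'$ and $\boldsymbol J_t$ are uncorrelated Gaussian vectors.

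Consider the components orthogonal to $\boldsymbol e_t$ of $\boldsymbol F_t'$ and of $\boldsymbol U_{tl}$, $l\ne l_t$. Given the whole auxiliary path and its vectors $\boldsymbol a_S$, they are therefore independent centred Gaussian vectors with covariance at most the identity. They contribute $O_p(h_1)$ to $\hat c_S(\bar F)$, uniformly along the path.

Given the past, $\boldsymbol e_t^T\boldsymbol F_t'$ has mean $-\frac{39}{40}B(\theta_t)$, where $\theta_t=|\boldsymbol a_t|/(\sqrt{150}\,T)$. Its conditional second moment is $O(\log p)$. By orthogonality of martingale differences,
$$q^{-1/2}\Big|\sum_t\big\{\boldsymbol e_t^T\boldsymbol F_t'+\tfrac{39}{40}B(\theta_t)\big\}\boldsymbol e_t\Big|=O_p(\sqrt{\log p}).$$
This part also contributes $O_p(h_1)$. We conclude that
$$\hat c_S(\bar F)=-\frac{\sqrt{39}}{40\sqrt q}\sum_tB(\theta_t)\,\boldsymbol e_t^T\boldsymbol a_S+o_p(\kappa).$$
By Step 1 and (15), this is the third relation in (5). So (6) holds for $\hat c_S$.

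An unselected decoy has $\hat c_S(d_{tl})=\hat c_S(F_t')+\hat c_S(U_{tl})$. The components of $\boldsymbol F_t'$ and $\boldsymbol U_{tl}$ along $\boldsymbol e_t$ are uniformly $O_p(\sqrt{\log p})$, and their other components are conditionally Gaussian as above. Hence these scores are uniformly $O_p(h_1)=o_p(\kappa)$.

*Step 4: only fillers are chosen.* The average of all the $U_l'$ has empirical norm $O_p(p^{-1/2})$, and selected fillers have score zero. By (15), the average score of the unselected fillers is thus at least $\lambda_*\eta\nu/2$. For small $\eta$, this exceeds the absolute score of every other covariate.

For $T=0$, a filler is therefore chosen. For $T>0$, Jensen's inequality bounds the chance of choosing any other covariate by $2(qN+\ell+1)/p$ at each step. Since $KqN/p\le n^2p^{-3/4}\to0$, the actual and auxiliary paths agree for all $K$ steps with probability tending to 1. No $y_s$ is selected. □

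### 4.3 Proofs of the lemmas

**Proof of Lemma 1** Assumption SG and the bounds on $f$ follow from normality. The total loss reduction is at most $\mathrm E|\boldsymbol X^T\boldsymbol\beta^*|\le2$.

The variable $R_S-\epsilon_0$ is normal with variance at most 3. On the event $|R_S-\epsilon_0|\le C$ we have $f_S\ge c$. For a large absolute $C$, this event carries at least half of $\mathrm Eu^2$ for every normal $u$, by the Cauchy–Schwarz inequality. This proves the curvature bound.

It remains to prove the margin condition. Each $x_s$ and $y_s$ has variance at most 3. By (2) and the choice of $\nu$, it suffices to show that
$$\max_s|[x_s]|\le\nu/2\quad\text{and}\quad\max_s|[y_s]|\le\nu/2 \tag{16}$$
together imply $\mathcal M\subset S$. Under (16), $M:=\max_s|[V_s]|\le2.5\nu$ and $|[W_s]|\le\ell\nu$.

*All $x_s$ are in $S$.* Write $R_S=\epsilon_0+\sum_vb(v)v$, where the sum is over the unstandardized covariates. For $v\notin S$, $b(v)$ is the true coefficient. Put $b_t=\sum_lb(d_{tl})$ and $\gamma=\sum_{s\le\ell}\alpha_s[G_s]$. Then
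$$[U_{tl}]=b(d_{tl}),\qquad[F_t]=39b_t+\gamma\sqrt{39/q},\qquad[\bar F]=\gamma+\sqrt{39/q}\sum_tb_t .$$

If $S$ contains no decoy of block $t$, then $b_t=0$. Otherwise, average the equations $[d_{tl}]=0$ over those decoys. In both cases $|b_t|\le M+|\gamma|/\sqrt{39q}$. Hence $|[\bar F]|\le2|\gamma|+\sqrt{39q}\,M$.

Since $[G_s]=[W_s]-\alpha_s[\bar F]$, we also have $|\gamma|\le(\nu+|[\bar F]|)/100$. Combining these bounds gives
$$|[\bar F]|\le\nu+7\sqrt q\,M,\qquad|b_t|\le6\nu. \tag{17}$$

Write $\sum_sb(x_s)x_s=\sum_s\theta_sV_s$, so that $b(x_s)=\sum_{i\ge s}0.8^{\,i-s}\theta_i$. We have $\theta_i\|V_i\|^2=[V_i]+O(\max_t|b_t|)=O(\nu)$. The true coefficients obey the same formula with $\theta_i\|V_i\|^2=\mu$. Since $\nu\ll\mu$, every $b(x_s)$ is smaller than the true coefficient. So every $x_s$ is in $S$.

Consequently $M=0$, and (17) gives $|[\bar F]|\le\nu$.

*All $y_s$ are in $S$.* Suppose not. Let $s_0$ be the first missing index, and let $s_1$ be the next one, or $\ell+2$ if there is none. For $s_0\le s<s_1$ we have $[W_s]=[y_{s_0}]\le\nu/2$. Hence $[G_s]\le0.51\nu$ for those of these $s$ that are at most $\ell$.

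If $s_1\le\ell+1$, then $Q=\sum_{s_0\le s<s_1}G_s$ is orthogonal to $\mathcal L_S$. So $[Q]=\mathrm E(QY)=\nu(s_1-s_0)$, which is a contradiction.

If $s_1=\ell+2$, then
$$Q=\sum_{s=s_0}^\ell G_s+\nu^{-1}H_2-\eta\sum_{l:\,z_l\in S}U_l'$$
is orthogonal to $\mathcal L_S$. So $[Q]=\nu(\ell+1-s_0)+\nu^{-1}$. On the other hand, $[H_2]\le1/2$, and $[U_l']=-\eta\nu[H_2]$ for each selected filler. Therefore
$$[Q]\le0.51\nu(\ell+1-s_0)+(1+K\eta^2\nu^2)/(2\nu).$$
This is again a contradiction, once $\eta$ is so small that $K\eta^2\nu^2<1$. □

**Proof of Lemma 2** Suppose that $x_0,\dots,x_s$ and the decoys of blocks $1,\dots,t$ have entered, and that $k=10t-s\in\{1,\dots,10\}$. Put $\varrho=40/(40+k)\in[0.8,1)$. Direct projection gives
$$\frac{[V_i]}\mu=\begin{cases}0,&i\le s,\\ \varrho,&s<i\le10t,\\ 1,&i>10t,\end{cases}\qquad\frac{[U_{tl_t}]}\mu=\frac{[F_t]}{39\mu}=-(1-\varrho).$$
The conditional covariance matrix of $V_{s+1},\dots,V_{10q}$ given $\boldsymbol X_S$ is at least $0.8$ times the identity.

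It follows that $a(x_{s+1})=\varrho^2/1.64\ge0.39$. The other unselected covariates satisfy the following bounds.

| Covariate $v$ | Upper bound on $\lvert[v]\rvert/\mu$ | Lower bound on $\lVert v^\perp\rVert^2$ |
|---|---|---|
| $x_i$, $i>s+1$ | $0.36$ | $0.512$ |
| Decoy of block $t$ | $0.2$ | $1$ |
| Decoy of block $t+1$ | $2$ | $50$ |
| Any other covariate | $o(1)$ | $1$ |

This proves (i) for these sets.

At the remaining sets of stage 1, $[V_i]=\mu$ for every $V_i$ not yet in $\mathcal L_S$. The first unselected $x_i$ has $[x_i]=\mu$. The later ones have $[x_i]=0.2\mu$ and $\|x_i^\perp\|^2\ge0.64$. Decoys have $[d_{tl}]=0$ unless their block is next. All other covariates have $[v]=o(\mu)$ and $\|v^\perp\|\ge1$.

If a block is next, its decoys have the values stated in (ii), and the first unselected $x_i$ has $a=1/1.64$ and $a^\perp=1$. This proves (ii) and the rest of (i). In stage 2, every unselected covariate has $[v]=O(\nu)$ and $\|v^\perp\|\ge1$, which completes (iii). □

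**Proof of Lemma 3** The first two bounds follow from Bernstein's inequality, a $1/4$-net of the unit sphere of $\mathcal L_{S\cup\{j\}}$, and a union bound.

For (8), write
$$Q(u)=\rho(r_S-u)-\rho(r_S)+u\psi(r_S)=\int_0^u\{I(r_S\le s)-I(r_S\le0)\}\,ds .$$
Assumptions SG and F give $\mathrm EQ(u)=\frac12\mathrm E(f_Su^2)+O(\|u\|^3)$. Since $0\le Q(u)\le|u|I(|r_S|\le|u|)$, they also give $\mathrm EQ(u)^m\le m!\,C^m\|u\|^{m+1}$.

By Bernstein's inequality, $|(P_n-\mathrm E)Q(u)|\le C(\|u\|^{3/2}e_1+\|u\|e_1^2)$ for all $S$, all $j$, and all $u$ in an $n^{-2}$-net of the unit ball. The bounds $|Q(u)-Q(u')|\le|u-u'|$ and $\|\cdot\|_n\le C\|\cdot\|$ extend this to the whole ball, at an extra cost of $O(n^{-2})$. □

**Proof of Lemma 4** Part (a) is proved as in Lemma 3.

For (b), take $\|v\|=1$. The variable $v^2\varphi_w(r_S-u)$ has mean $\mathrm E(f_Sv^2)+O(\|u\|+w)$. Its $m$th moment is at most $m!\,C^mw^{1-m}$. Bernstein's inequality with $t=C|S|\log p$ bounds the deviation of its weighted average by $C\sqrt w=o(1)$.

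This value of $t$ allows a union bound over $S$, $j$, a $1/4$-net for $v$ and an $n^{-3}$-net for $u$. The gaps in the net for $u$ are controlled by $|\varphi_w'|\le w^{-2}\le n$ and $\max_i|u(\boldsymbol X_i)|\le C\sqrt n\|u\|$.

For (c), take a unit $v\in\mathcal L_S$. Then $\mathrm Ev\psi^w(r_S)=O(w^2)$. The same union bound gives $|P_n^\omega v\psi^w(r_S)|\le Cw$ for all such $v$. Part (b) and convexity now give (c). □

**Proof of Lemma 5** Let $Z$ be the residual of $X_j$ after projection on $\mathcal L_S$ in the inner product $\mathrm E(f_Suv)$. Assumption F gives $\|Z\|\le D$. Both scores vanish on $\mathcal L_S$, so we may replace $X_j$ by $Z$.

For a nonrandom $u\in\mathcal L_S$ with $\|u\|\le C_0w$, the Lipschitz property of $f$ gives
$$\mathrm EZ\psi^w(r_S-u)=c_S(Z)-\mathrm E(f_SZu)+O(w^2)=c_S(X_j)+O(w^2). \tag{18}$$

Put $\hat u=r_S-\hat r_S$. Let $\hat u^{(i)}$ minimize the weighted objective without its $i$th term over the ball $\|u\|\le C_0w$. Choose it as a function of the other observations. Put $L_i=\sup\{u(\boldsymbol X_i)^2:u\in\mathcal L_S,\ \|u\|\le1\}$. This is the sum of squares of an orthonormal basis at $\boldsymbol X_i$, so $\mathrm E|Z_i|L_i\le C|S|$.

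On the event of Lemma 4, strong convexity of the full objective and optimality of $\hat u^{(i)}$ give
$$c\|\hat u^{(i)}-\hat u\|^2\le\frac2n\big|(\hat u^{(i)}-\hat u)(\boldsymbol X_i)\big|.$$
Hence $|(\hat u^{(i)}-\hat u)(\boldsymbol X_i)|\le CL_i/n$.

Let $r^{(i)}$ be the $i$th residual under $\hat u^{(i)}$. Replacing $\hat u$ by $\hat u^{(i)}$ changes the $i$th summand $Z_i\psi^w(\hat r_{S,i})$ by at most
$$|Z_i|\{\psi^w(r^{(i)}+CL_i/n)-\psi^w(r^{(i)}-CL_i/n)\}.$$
Integrate first over $Y_i$. Since $f\le D$, this bound has expectation at most $C\,\mathrm E|Z_i|L_i/n\le Cw^2$. The complement of the event of Lemma 4 contributes $O(p^{-2})$.

Finally, $\hat u^{(i)}$ is independent of observation $i$. So (18) applies to each modified summand, and averaging over $i$ completes the proof. □

## 5 Conclusions

Under Assumptions LB, SG and F, with $p\ge n^3$ and $O(\kappa^{-2})$ steps, the worst-case sample size of the greedy procedures has order $\kappa^{-4}\log p$. For the randomized procedure at its best temperature it has order $\kappa^{-3}\log p$. Thus the cost of reusing the data along a greedy path is real, and randomization replaces the factor $K$ by its square root.

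The lower bounds have three limits. They hold in the ranges of $n$ stated in Theorems 2 and 4. They do not apply to other algorithms. The example of Sect. 3 also violates the boundedness and eigenvalue assumptions of Honda and Lin (2023), so it does not rule out better rates under those assumptions. We do not know whether another polynomial-time method can improve on $\kappa^{-3}\log p$ under our assumptions.
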